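# Multiplicative Updates for Classifiers Without a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative updates of Sha, Saul, and Lee train a hard margin classifier without a learning rate. We ask what they compute when no such classifier exists. For every nonseparable data set whose Gram matrix has no zero entries, we prove that the classifier converges although its coefficients diverge. Each coefficient follows a power law whose exponent is a weighted margin violation. The limit minimizes the positive violations lexicographically and then maximizes the margin. For positive kernels, the weights are the values of the slack function of least norm, so the limit is an explicit soft margin classifier with no free parameter. These results also hold with a bias term. Finally, we show that the decomposition of the matrix used by the updates can be chosen to produce any linear decision rule on generic nonseparable data.

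## 1 Introduction

Learning rules are often run on data that violate the assumptions behind them. The classical example is the perceptron, which is derived for separable data. On nonseparable data its weights remain bounded [6], but they do not converge.

Hard margin support vector machines (SVMs) seem to leave even less room for a positive result. Their coefficients solve a problem in nonnegative quadratic programming, and when the classes overlap, its objective function is unbounded below. The usual remedy is to change the problem by choosing a penalty for slack.

Sha, Saul, and Lee [18, 19] introduced multiplicative updates for these quadratic programs, known in the case of SVMs as Multiplicative Margin Maximization (M³). The updates split the quadratic form into two nonnegative matrices and decrease the objective function without any tuning. Their convergence has been studied when a minimum exists [17–19], as has that of related updates [21]. They remain well defined, however, when there is no minimum.

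In this paper, we determine what the updates learn in that case. Some coefficients grow linearly with the number of iterations, while others can grow or decay as fractional powers. The divergent terms cancel, and the classifier converges. Its limit is a soft margin classifier whose treatment of slack is determined by the update rule.

This bears on a question raised in [19], namely how the matrix should be decomposed. On separable data, the decomposition affects only the speed with which the classifier is found. On nonseparable data, we show that it decides which classifier is found. Our convergence theorems require no assumption of general position, strict complementarity, or closeness of the starting point.

## 2 Unbounded Nonnegative Quadratic Programming

Consider the objective function

$$F(v)=\tfrac12 v^{T}Av+b^{T}v,\qquad v\in\mathbb R^N,\ v\ge0, \tag{1}$$

where $A$ is symmetric and positive semidefinite. As in SVMs, we take $b_i<0$ for all $i$. Fix a decomposition $A=A^+-A^-$ into symmetric nonnegative matrices, and let

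$$B=A^++A^-.$$

**We assume throughout that every entry of $B$ is positive.** The standard decomposition into positive and negative parts has $B_{ij}=|A_{ij}|$. If $A$ has zero entries, the assumption can be met by adding a small constant to every entry of both $A^+$ and $A^-$, a device already suggested in [19].

### 2.1 Multiplicative Updates

With $a_i=(A^+v)_i$ and $c_i=(A^-v)_i$, the updates are

$$v_i\leftarrow v_ir_i,\qquad r_i=\frac{-b_i+\sqrt{b_i^2+4a_ic_i}}{2a_i}. \tag{2}$$

We denote the iterates by $v(t)$, starting from any vector $v(1)$ with positive elements.

Write $A_{ij}=z_i\cdot z_j$, where the vectors $z_i$ span a Euclidean space. The weight vector and the gradient of $F$ are

$$w=\sum_i v_iz_i,\qquad g_i(w)=z_i\cdot w+b_i. \tag{3}$$

The problem (1) is dual to minimizing $\frac12\|w\|^2$ subject to $g_i(w)\ge0$ for all $i$. By Gordan's theorem, these constraints are infeasible exactly when the cone

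$$\mathcal C=\Big\{u\ge0:\ \sum_i u_iz_i=0\Big\} \tag{4}$$

contains a nonzero vector. In that case $F$ is unbounded below.

An informal calculation suggests what happens. Suppose that $v(t)\approx tu$ with $u\in\mathcal C$ while $w$ settles down, and let $h=Bu$. Expanding (2) gives $r_i\approx1+\theta_i(w)/t$, where

$$\theta_i(w)=-g_i(w)/h_i \tag{5}$$

is the *weighted violation* of the $i$th constraint. Thus $v_i$ should behave like $t^{\theta_i(w)}$. For $w$ to stay bounded, the terms of (3) with the largest exponent must cancel. The terms with the next exponent must cancel modulo the span of the first group, and so on. These are the optimality conditions of a sequence of minimax problems.

Given positive weights $h_i$, list the numbers $\max\{\theta_i(w),0\}$ in decreasing order. Let $W$ be the set of vectors $w$ for which this list is lexicographically smallest. These vectors minimize the worst weighted violation, then the second worst, and so on. We call the vector of least norm in $W$ the *lexicographic solution with weights $h$*. Appendix A proves the following theorem, including the existence and uniqueness of this vector.

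**Theorem 1.** *Suppose that $\mathcal C\ne\{0\}$. Under the updates (2), $v(t)/t$ converges to a nonzero vector $u^*\in\mathcal C$, and $w(t)$ converges to the lexicographic solution $w^*$ with weights $h=Bu^*$. For every $i$,*

$$v_i(t)=t^{\,\theta_i(w^*)+o(1)},$$

*and*

$$g_i(w^*)+(Bu^*)_i\ge0,\quad\text{with equality if }u_i^*>0. \tag{6}$$

The relations (6) are the Kuhn–Tucker conditions of a second quadratic program,

$$\text{minimize}\quad H(u)=\tfrac12u^TBu+b^Tu\quad\text{over }u\in\mathcal C, \tag{7}$$

with $w^*$ as Lagrange multiplier. The updates were designed for the difference $A^+-A^-$, but their limiting velocity is governed by the sum.

When (7) is convex, the weights can be found without running the updates.

**Corollary 1.** *Suppose in addition that $B$ is positive semidefinite, and write $B_{ij}=\psi_i\cdot\psi_j$. Then $h_i=\psi_i\cdot\xi^*$, where $\xi^*$ is the unique optimal $\xi$ in*

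$$\min_{w,\xi}\ \|\xi\|^2\quad\text{subject to}\quad g_i(w)+\psi_i\cdot\xi\ge0\ \text{ for all }i. \tag{8}$$

*In particular, $w^*$ and the exponents do not depend on the starting point.*

*Proof.* Take any $u^*\in\mathcal C$ and $w^*$ satisfying (6), and put $\xi^*=\sum_iu_i^*\psi_i$. Then $(w^*,\xi^*)$ is feasible in (8). Multiplying (6) by $u_i^*$ and summing gives $\|\xi^*\|^2=-b^Tu^*$. The same operation on (8) gives $\xi\cdot\xi^*\ge-b^Tu^*$ for every feasible pair. Hence $\|\xi\|^2\ge\|\xi^*\|^2+\|\xi-\xi^*\|^2$. ∎

Semidefiniteness cannot be dropped from the last assertion. Appendix C gives an example in which two starting points lead to weight vectors of opposite sign.

Every positive symmetric matrix $B$ with $B_{ij}\ge|A_{ij}|$ arises from a decomposition, namely $A^\pm=(B\pm A)/2$. This freedom gives extensive control over the limit. Recall that vectors *positively span* a space if their nonnegative combinations fill it.

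**Corollary 2.** *Let $A\neq0$, and let $w^\circ$ be any vector such that the $z_i$ with $g_i(w^\circ)<0$ positively span the space. Then there is a decomposition of $A$ for which $w(t)\to w^\circ$ from every starting point.*

*Proof.* Let $T=\{i:g_i(w^\circ)<0\}$. Some $u^\circ\in\mathcal C$ has support exactly $T$. Set $h_i^\circ=-g_i(w^\circ)$ on $T$ and $h_i^\circ=1$ elsewhere. Let $B$ be a sufficiently large multiple of $h^\circ (h^\circ)^T$, and scale $u^\circ$ so that $Bu^\circ=h^\circ$.

The pair $(u^\circ,w^\circ)$ satisfies (6), so the proof of Corollary 1 shows that $h=h^\circ$ for every starting point. Now (6) gives $z_i\cdot(w^*-w^\circ)\ge0$ for all $i\in T$. Since these vectors positively span the space, $w^*=w^\circ$. ∎

If $\mathcal C\ne\{0\}$ and the $z_i$ are in general position, then they positively span the space. Every sufficiently short $w^\circ$ then qualifies, because $b_i<0$. Thus the limit can be made to point in *any* direction, while the updates continue to decrease the same function $F$.

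### 2.2 Sum Constraint

A bias term adds the constraint $\sum_iy_iv_i=0$, with $y_i=\pm1$. Following [19], we replace $b_i$ in (2) by $b_i+\lambda y_i$, and choose $\lambda=\lambda(t)$ so that the next iterate satisfies the constraint. We assume that $v(1)$ satisfies it and that $A^-$ has no zero row. The multiplier is then unique, since $\sum_iy_iv_ir_i$ decreases strictly from $+\infty$ to $-\infty$ as a function of $\lambda$.

We add the sum constraint to the definition of $\mathcal C$ and put $g_i(w,\lambda)=z_i\cdot w+b_i+\lambda y_i$. The lexicographic minimization is now over pairs $(w,\lambda)$, with ties broken by $\|w\|$ alone. In Appendix B, we prove the following.

**Theorem 2.** *With these definitions, Theorem 1 and Corollary 1 hold under the sum constraint, with $(w,\lambda)$ in place of $w$. In particular, $\lambda(t)$ converges.*

### 2.3 Box Constraints

Theorem 1 also describes the early behavior of the clipped updates $v_i\leftarrow\min\{\kappa,v_ir_i\}$, which [19] uses for soft margin classifiers. Fix a starting point and let $\kappa$ be large. The clipped iterates agree with (2) until the first time $T_\kappa$ at which an unclipped coefficient exceeds $\kappa$. By Theorem 1,

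$$T_\kappa\sim\kappa/\max_iu_i^*\qquad(\kappa\to\infty).$$

For each $\epsilon>0$, there is therefore a time $t_0$, independent of $\kappa$, such that $\|w(t)-w^*\|<\epsilon$ for $t_0\le t<T_\kappa$. A run stopped in this interval returns approximately $w^*$, whatever the solution of the box constrained problem may be.

## 3 Classifiers for Nonseparable Data

### 3.1 Costs and Constraints

Let $(x_i,y_i)$ be labeled examples, and let $K(x,x')=\phi(x)\cdot\phi(x')$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. Hard margin M³ is the case $z_i=y_i\phi(x_i)$ and $b_i=-1$ of Section 2, with the standard decomposition. Its discriminant function after $t$ iterations is

$$f_t(x)=\sum_iv_i(t)\,y_iK(x_i,x)+\lambda(t), \tag{9}$$

where $\lambda=0$ if there is no bias. Since $g_i=y_if_t(x_i)-1$, the violations of Section 2 are violations of the margin. We call the data nonseparable if no function in $\mathcal H$, plus a constant if a bias is used, separates them strictly.

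### 3.2 The Limit of M³

Theorems 1 and 2 show that $f_t$ converges on nonseparable data whenever the Gram matrix has no zero entries. If its entries are positive, then $B$ is the Gram matrix itself, and Corollary 1 applies with $\psi_i=\phi(x_i)$. This gives the following description.

**Theorem 3.** *Suppose that the data are nonseparable and that $K(x_i,x_j)>0$ for all $i,j$. With or without a bias, and from every admissible starting point, $f_t$ converges to the function $f^*$ determined by three steps.*

1. *Find the function $\xi^*\in\mathcal H$ of least norm for which some discriminant $f$ satisfies*
$$y_if(x_i)\ge1-\xi^*(x_i)\quad\text{for all }i. \tag{10}$$
*It is unique, and it is positive at every example.*
2. *Lexicographically minimize the decreasing list of weighted hinge losses $\max\{1-y_if(x_i),0\}/\xi^*(x_i)$.*
3. *Among the minimizers, choose the one whose weight vector has least norm.*

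*Moreover,*

$$\lim_{t\to\infty}\frac{\log v_i(t)}{\log t}=\frac{1-y_if^*(x_i)}{\xi^*(x_i)}.$$

Modeling slack by a function in a Hilbert space is the idea behind the SVM+ of Vapnik and Vashist [20]. Here a model of this kind appears without having been specified. It uses the original kernel, and the norm of the slack function takes priority over every other cost.

As an example, let $K(x,x')=1+xx'$, with negative examples at $x=1,3$ and positive examples at $x=2,4,5$. Order the examples by position. Then (6) holds for

$$u^*=\tfrac1{20}(1,2,1,0,0),\qquad \xi^*(x)=\tfrac15(1+2x),\qquad f^*(x)=\tfrac25(x-2).$$

The constraints (10) at $x=1,2,3$ admit no other affine function, so $f^*$ is the limit. The five exponents are

$$1,\quad1,\quad1,\quad\tfrac19,\quad-\tfrac1{11}.$$

The last example lies outside the margin, yet its coefficient decays only as $t^{-1/11+o(1)}$. On separable data, such coefficients decay geometrically [18]. The limit also fails to minimize the total hinge loss, which is $16/5$ for $f^*$ and $8/3$ for $(2x-5)/3$.

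Theorem 3 shows that a stable output need not be a good classifier. Its three steps are unchanged when examples are repeated, so one mislabeled example counts as much as a thousand copies of a correct one.

The limit can even vanish. Let $K(x,x')=1+x\cdot x'$ with $\|x_i\|<1$, and suppose that the origin is interior to the convex hull of each class. Choose positive weights $u_i$ that give each class mass $1/2$ and mean zero. They satisfy (6) with $f=0$, so $\xi^*\equiv1$. Then $y_if^*(x_i)\ge0$ for all $i$, while $\sum_iu_iy_if^*(x_i)=0$. Hence $f^*\equiv0$, however few examples cause the overlap.

### 3.3 Comparison to Other Approaches

Several algorithms have been analyzed on problems without solutions. For nonexpansive iterations, which include projected gradient descent with a small learning rate, Pazy [14] showed that the iterates divided by $t$ have a limit independent of the starting point. Hirai and Sakabe [8] proved that, along gradient descent on a smooth unbounded convex function, the gradient tends to the point of least norm in the closure of its range. These results do not cover (2), whose limiting velocity can depend on the starting point.

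Baradat and Ventre [4] describe the limits of Sinkhorn's algorithm on infeasible problems through an entropic relaxation. Ji and Telgarsky [9] describe gradient descent for logistic regression on nonseparable data, where the cost of a violation is prescribed by the loss. We know of no earlier result on the limit of the M³ classifier for nonseparable data.

Our proof draws on several existing ideas. The lexicographic solution is an analogue of Schmeidler's nucleolus [16], and we identify it by a version of Kohlberg's balancing criterion [10]. Lexicographic limits are known for minimizers of exponential penalties [1, 7]. The updates (2) do not solve a sequence of such problems, and their weights $h$ emerge from the dynamics. Lemma 1 below is a variant of the boundedness theorems for projections [3, 5, 13, 15]. We prove it directly because our steps need not be convex combinations of relaxed projections. The use of Łojasiewicz's inequality [12] to obtain finite length is standard [2].

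## 4 Conclusion

On nonseparable data, the hard margin multiplicative updates converge to a soft margin classifier. The sum $A^++A^-$ sets the weights of the margin violations, and the weighted violations can be read off as the growth exponents of the coefficients.

Some questions remain. We have not treated decompositions in which $B$ has zero entries, where some weights $h_i$ may vanish. We have given no rate for the convergence of $w(t)$. Finally, when $w^*=0$, predictions depend on the direction from which $w(t)$ approaches zero, and our theorems do not determine it.

## A Proof of Theorem 1

We first show that $w(t)$ is bounded, then that $v(t)/t$ converges, and finally that $w(t)$ converges. Constants implicit in $O(\cdot)$, $\gtrsim$, and $\asymp$ may depend on the problem and the starting point, but not on $t$. We repeatedly use the following fact: a bounded sequence converges if its steps tend to zero and it has finitely many limit points.

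Sections A.1–A.4 also cover the sum constraint. There we write $g_i=z_i\cdot w+b_i+\lambda y_i$, with $\lambda=0$ if the constraint is absent. The term $\lambda y$ contributes nothing to inner products with iterates or with elements of $\mathcal C$.

### A.1 A Single Update

Let $v'=v+\Delta$ be the iterate after $v$, and let $S=\sum_iv_i$. Since $B$ is positive, $(Bv)_i\asymp S$.

The factor $r_i>0$ satisfies $a_ir_i+b_i+\lambda y_i-c_i/r_i=0$. Subtracting this from $g_i=a_i+b_i+\lambda y_i-c_i$ gives $g_i=(1-r_i)m_i$, where $m_i=a_i+c_i/r_i$. Thus, with $d_i=v_i/m_i$,

$$\Delta_i=-d_ig_i,\qquad |m_i-(Bv)_i|=|1-r_i|\,\frac{c_i}{r_i}\le|g_i|. \tag{11}$$

Also $m_i\ge a_i\ge A^+_{ii}v_i\ge\frac12B_{ii}v_i$, so $d_i=O(1)$.

For a symmetric nonnegative matrix $M$, the inequality $2|x_ix_j|\le x_i^2v_j/v_i+x_j^2v_i/v_j$ gives the bound of [11, 19],

$$\sum_{ij}M_{ij}|x_ix_j|\le\sum_i\frac{(Mv)_i}{v_i}\,x_i^2. \tag{12}$$

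For $M=B$, the left side is at least $x^TAx$. Equivalently,

$$\sum_i\frac{v_i}{(Bv)_i}\,z_iz_i^T\preceq \mathrm{Id}. \tag{13}$$

The auxiliary function of [19] is

$$G(x)=\sum_i\Big[\frac{a_ix_i^2}{2v_i}+(b_i+\lambda y_i)x_i-c_iv_i\Big(\frac12+\log\frac{x_i}{v_i}\Big)\Big].$$

By (12) and the inequality $s\ge1+\log s$, it bounds $F(x)+\lambda y^Tx$ from above, with equality at $v$. It is minimized at $v'$, and its second derivative in $x_i$ is at least $\frac12B_{ii}$. Hence

$$F(v)-F(v')\gtrsim\|\Delta\|^2. \tag{14}$$

Under the sum constraint, $y^T\Delta=0$ and (11) give

$$\lambda=-\frac{\sum_id_iy_i(z_i\cdot w+b_i)}{\sum_id_i}. \tag{15}$$

In both cases, therefore, $g=O(1+\|w\|)$.

### A.2 Boundedness of the Weight Vector

**Lemma 1.** *Fix vectors $q_1,\dots,q_n$ and real numbers $p_1,\dots,p_n$. There is a continuous function $V$, with $V(w)\ge\|w\|^2$, such that $V(w')\le V(w)$ whenever*

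$$w'=w-\sum_ks_k(q_k\cdot w+p_k)q_k,\qquad s_k\ge0,\qquad\sum_ks_kq_kq_k^T\preceq\tfrac32\mathrm{Id}. \tag{16}$$

*Proof.* Discard zero vectors and rescale so that $\|q_k\|=1$. Then $s_k\le3/2$. Put $p=\max_k|p_k|$ and $\ell_k=q_k\cdot w+p_k$. Let $L$ range over the subspaces spanned by subsets of the $q_k$, including $\{0\}$. Let $P_L$ and $Q_L$ be the orthogonal projections onto $L$ and $L^\perp$.

The matrix bound in (16) gives $\|Q_L(w'-w)\|^2\le\frac32\sum_{q_k\notin L}s_k\ell_k^2$. Also $q_k\cdot Q_Lw=\ell_k-p_k-q_k\cdot P_Lw$. Expanding $\|Q_Lw'\|^2$, we obtain

$$\|Q_Lw'\|^2-\|Q_Lw\|^2+\tfrac16\|Q_L(w'-w)\|^2\le\sum_{q_k\notin L}s_k|\ell_k|\Big(2p+2\|P_Lw\|-\tfrac14|\ell_k|\Big). \tag{17}$$

For $L=\{0\}$, the right side is at most $6np^2$.

Let $\sigma>0$ be the least nonzero value of $\|Q_Lq_k\|$. Starting from $R_0=0$, define positive numbers $D_j$ and $R_{j+1}$ by

$$D_j^2=6R_j^2+36np^2+1,\qquad \sigma\sqrt{R_{j+1}^2-R_j^2}=9(R_j+D_j+p).$$

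Set

$$V(w)=\max_L\big\{\|Q_Lw\|^2+R_{\dim L}^2\big\}.$$

Suppose that $V(w')>V(w)$. Let $L$ attain the maximum for $w'$, and let $j=\dim L$. Comparing $L$ with $\{0\}$ gives $\|P_Lw'\|\le R_j$. Moreover, $\|w\|^2<V(w')\le\|w'\|^2+R_j^2$, so (17) for $\{0\}$ gives $\|w'-w\|\le D_j$. Thus $\|P_Lw\|\le R_j+D_j$.

If $q_k\notin L$, comparing $L$ with the span of $L$ and $q_k$ gives

$$|q_k\cdot Q_Lw'|\ge\sigma\sqrt{R_{j+1}^2-R_j^2}.$$

Hence $|\ell_k|\ge8(R_j+D_j+p)$. Every term on the right of (17) is now nonpositive, so $V(w')\le\|Q_Lw\|^2+R_j^2\le V(w)$. This is a contradiction. ∎

Since $F$ decreases, $\|w\|^2=2F(v)-2b^Tv=O(1+S)$, and so $g=O(\sqrt{1+S})$. By (11) and (13), there is a threshold $S_0$ such that $\sum_id_iz_iz_i^T\preceq\frac32\mathrm{Id}$ whenever $S\ge S_0$. Without the sum constraint, the step $w'=w-\sum_id_ig_iz_i$ then has the form (16).

With the sum constraint, substituting (15) gives the form (16) indexed by pairs $i<j$, with

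$$q_{ij}=y_iz_i-y_jz_j,\qquad p_{ij}=y_ib_i-y_jb_j,\qquad s_{ij}=\frac{d_id_j}{\sum_kd_k}.$$

The matrix $\sum s_{ij}q_{ij}q_{ij}^T$ is the centered second moment of the vectors $y_iz_i$ with weights $d_i$. It is therefore at most $\sum_id_iz_iz_i^T$.

In both cases, $V(w)$ does not increase when $S\ge S_0$. When $S<S_0$, the vectors $w$, $g$, and $\Delta$ are bounded by a constant, and hence so is $V(w')$. It follows that $w(t)$, $\lambda(t)$, and $g(t)$ are bounded.

### A.3 Linear Growth

We first show that $F(v(t))\to-\infty$. Suppose not. Since $w$ is bounded and $b_i<0$, the iterates are bounded. By (14), $\Delta\to0$. By (11), $m_i$ is bounded and $v_ig_i=-m_i\Delta_i\to0$.

If two limit points $(\hat v,\hat g)$ and $(\check v,\check g)$ have the same support in $v$, then both gradients vanish on that support. Their weight vectors satisfy

$$\|\hat w-\check w\|^2=(\hat v-\check v)^T(\hat g-\check g)=0.$$

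Thus $w(t)$ has finitely many limit points, and it converges.

Under the sum constraint, $\lambda(t)$ converges as well. At each step, one class has $\lambda y_i\le0$, and on this class $r_i\ge|b_i|/a_i\gtrsim1/S$. The class has mass $S/2$, so the next iterate has $S\gtrsim1$. For every large $t$, some coefficient is therefore bounded away from zero at both times $t$ and $t+1$, and its gradient is $o(1)$ at both times. Hence the steps of $\lambda$ tend to zero, and its limit points lie among the $N$ limits of $-y_i(z_i\cdot w(t)+b_i)$.

Thus $g(t)$ converges. For nonzero $u\in\mathcal C$ we have $u^Tg=u^Tb<0$, so some $g_i$ has a negative limit. Then $r_i-1=-g_i/m_i\gtrsim1$ for large $t$. This makes $v_i$ unbounded, a contradiction.

We now know that $F\to-\infty$, and for large $t$ we have $-F\asymp S\asymp m_i$. Moreover,

$$\sum_im_i\Delta_i=-v^Tg=-b^Tv-\|w\|^2\asymp S.$$

Hence $\|\Delta\|\gtrsim1$, and (14) gives $-F\gtrsim t$. Since $\Delta=O(1)$, we conclude that

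$$S(t)\asymp t. \tag{18}$$

### A.4 Convergence of the Velocity

Let $u=u(t)=v(t)/t$. This vector is bounded, and $(Bu)_i\asymp1$. Put $\zeta=g+Bu$ and $E=\sum_iu_i\zeta_i^2/(Bu)_i$. By (11),

$$u(t+1)-u(t)=\frac{\Delta-u}{t+1},\qquad \Delta_i-u_i=-\frac{u_i\zeta_i}{(Bu)_i}+O(1/t). \tag{19}$$

It follows that $\zeta^T(\Delta-u)=-E+O(1/t)$. Applying (12) to the leading term of (19) also gives $(\Delta-u)^TA(\Delta-u)\le E+O(1/t)$.

Consider $H_t(u)=H(u)+\frac t2u^TAu$, and let $\Psi(t)=H_t(u(t))$. The gradient of $H_t$ at $u(t)$ is $\zeta-\lambda y$, and its Hessian is $tA+B$. Replacing $H_t$ by $H_{t+1}$ at $u(t+1)$ adds $\|w(t+1)\|^2/(2(t+1)^2)$. Therefore

$$\Psi(t+1)-\Psi(t)\le-\frac{E}{2t}+O(t^{-2}). \tag{20}$$

Put $\omega_t=\sqrt{E+1/t}$. For a large constant $C$, the bounded sequence $\Psi(t)+C/t$ decreases by at least $\omega_t^2/(2t)$ at each step. Let $\Psi_\infty$ be its limit, and let $\delta_t>0$ be its distance from this limit.

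We use Łojasiewicz's gradient inequality [12] in the following form, which follows from the local form by compactness. For a real polynomial $\mathcal L$, a compact set $X$, and a number $\ell$, there is an exponent $\beta\in[\frac12,1)$ such that $|\mathcal L-\ell|^\beta=O(\|\nabla\mathcal L\|)$ at all points of $X$ where $|\mathcal L-\ell|$ is sufficiently small.

Apply this to the Lagrangian of (7), written as a polynomial in $(x,w,\lambda)$ with $u_i=x_i^2$:

$$\mathcal L=H(u)+\sum_iu_i(z_i\cdot w+\lambda y_i).$$

At the bounded points $(\sqrt{u(t)},w(t),\lambda(t))$, its value is $\Psi(t)+O(1/t)$. Its derivatives are $2x_i\zeta_i$ in $x_i$, $w/t$ in $w$, and zero in $\lambda$ when that variable is present. Thus $\|\nabla\mathcal L\|=O(\omega_t)$. Taking $\ell=\Psi_\infty$, we get

$$\delta_t^\beta=O(\omega_t+t^{-\beta})=O(\omega_t).$$

By concavity and (19), for large $t$,

$$\delta_t^{1-\beta}-\delta_{t+1}^{1-\beta}\ge(1-\beta)\frac{\delta_t-\delta_{t+1}}{\delta_t^\beta}\gtrsim\frac{\omega_t}t\gtrsim\|u(t+1)-u(t)\|.$$

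The left side is summable, so $u(t)$ converges to some $u^*$. This limit is nonzero by (18), and it lies in $\mathcal C$ because $w(t)/t\to0$. With $h=Bu^*>0$, (11) gives $m_i/t\to h_i$.

### A.5 Convergence to the Lexicographic Solution

We state the remaining step in a form that also serves Appendix B.

**Lemma 2.** *Let the vectors $z_i$, real numbers $b_i$, and weights $h_i>0$ be arbitrary, and define $w$, $g_i$, and $\theta_i$ by (3) and (5). Suppose that $v(t)>0$, that $w(t)$ is bounded, and that for large $t$,*

$$\frac{v_i(t+1)}{v_i(t)}=1+\frac{\theta_i(w(t))+o(1)}t,\qquad\sum_i\frac{v_i(t)}{th_i}z_iz_i^T\preceq\tfrac32\mathrm{Id}. \tag{21}$$

*Then the lexicographic solution $w^*$ exists and is unique, $w(t)\to w^*$, and $\log v_i(t)/\log t\to\theta_i(w^*)$.*

Without the sum constraint, these hypotheses follow from (11), (13), and Sections A.2 and A.4. Since $v(t)/t\to u^*$, every exponent is at most one, and it equals one when $u_i^*>0$. This is (6). Theorem 1 therefore follows from the lemma, which we prove in four steps.

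**Step 1: averages.** Let $\bar w(t)$ be the average of $w(s)$ over $s<t$, with weights proportional to $1/s$. Taking logarithms in (21) and summing gives

$$\frac{\log v_i(t)}{\log t}=\theta_i(\bar w(t))+o(1). \tag{22}$$

Call an index set $I$ *balanced* if $\sum_{i\in I}\mu_iz_i=0$ for some positive numbers $\mu_i$. Then $\sum_{i\in I}\mu_ih_i\theta_i(w)$ does not depend on $w$, so

$$\theta_i(w)\le\theta_i(w')\ \text{ for all }i\in I\quad\Longrightarrow\quad\theta_i(w)=\theta_i(w')\ \text{ for all }i\in I. \tag{23}$$

A nonempty set $I$ is balanced if, along some sequence of times,

$$\min_{i\in I}v_i\Big/\Big(1+\sum_{j\notin I}v_j\Big)\to\infty. \tag{24}$$

Indeed, since $w$ is bounded, $\sum_{i\in I}v_iz_i$ has norm at most a constant times the denominator. Using a fixed linear right inverse on the span of these $z_i$, write this vector as $\sum_{i\in I}\chi_iz_i$, with coefficients bounded in the same way. The numbers $\mu_i=v_i-\chi_i$ are eventually positive.

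Let $w^\circ$ be a limit point of $\bar w(t)$. Let $\tau_1>\tau_2>\cdots$ be the positive values among the $\theta_i(w^\circ)$. By (22) and (24), each set $T_n=\{i:\theta_i(w^\circ)\ge\tau_n\}$ is balanced.

Suppose that the list of $w$ is lexicographically no larger than that of $w^\circ$. We claim that $\theta_i(w)=\theta_i(w^\circ)$ on each $T_n$. Assume this on $T_{n-1}$, with $T_0=\emptyset$. Deleting common entries preserves the order of two sorted lists, so $\theta_i(w)\le\tau_n$ outside $T_{n-1}$. Then (23) gives the claim on $T_n$. After the last set, the same deletion shows that $\theta_i(w)\le0$ at all remaining indices.

Thus $w^\circ\in W$. With $P=\{i:\theta_i(w^\circ)>0\}$, we have shown that

$$W=\{w:\ \theta_i(w)=\theta_i(w^\circ)\text{ for }i\in P,\ \ \theta_i(w)\le0\text{ for }i\notin P\}.$$

This nonempty polyhedron has a unique point $w^*$ of least norm. Write $\theta_i^*=\theta_i(w^*)$ and $e(t)=w(t)-w^*$. Every limit point of $\bar w(t)$ lies in $W$, so (22) shows that $v_i(t)\to\infty$ for $i\in P$.

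**Step 2: large coefficients.** Call a sequence of times $t_k\to\infty$ *regular* if $w(t_k)$ and $\bar w(t_k)$ converge, and all the $v_i(t_k)$ and their ratios converge in $[0,\infty]$. Every sequence of times tending to infinity has a regular subsequence. For a regular sequence, let

$$I=\{i:v_i(t_k)\to\infty\}\supseteq P.$$

We claim that, for $i\in I$,

$$\theta_i^*=\lim_k\frac{\log v_i(t_k)}{\log t_k}\ge0,\qquad\max_{t_k\le t\le2t_k}|z_i\cdot e(t)|\to0. \tag{25}$$

Let $w^\circ=\lim\bar w(t_k)\in W$. On $I$ we have $\theta_i(w^\circ)\ge0$ by (22), and hence $\theta_i(w^\circ)=\max\{\theta_i^*,0\}\ge\theta_i^*$. The set $I$ is balanced by (24), so (23) gives the first assertion.

For the second, divide $I$ into classes $I_1,I_2,\dots$ of comparable coefficients, in decreasing order of magnitude. By the first assertion, $\theta_i^*$ is constant on each class. By (21), each coefficient changes by a bounded factor on $[2^{-N}t_k,2t_k]$. Let $L_n$ be the span of the $z_i$ in the first $n$ classes, with $L_0=\{0\}$. We show by induction that the projection of $e(t)$ onto $L_n$ tends to zero uniformly on the window $[2^{n-N}t_k,2t_k]$.

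Let $\Pi$ be the orthogonal projection onto $L_n\cap L_{n-1}^\perp$, which we may assume nonzero. Let $\nu_k=v_j(t_k)$ for a fixed $j\in I_n$. The following estimates are uniform on the window for $n-1$. The earlier classes are annihilated by $\Pi$, all other coefficients outside $I_n$ are $o(\nu_k)$, and $w$ is bounded. Therefore

$$\sum_{i\in I_n}v_i\Pi z_i=o(\nu_k).$$

By induction, $\theta_i(w)=\theta_i^*-(\Pi z_i\cdot\Pi e)/h_i+o(1)$ for $i\in I_n$. Substitute this in (21). Since $\theta_i^*$ is constant on $I_n$, the last display shows that its contribution is negligible, and we obtain

$$\Pi e(t+1)=(\mathrm{Id}-M_t)\,\Pi e(t)+o(\nu_k/t_k),\qquad M_t=\sum_{i\in I_n}\frac{v_i(t)}{th_i}(\Pi z_i)(\Pi z_i)^T.$$

The vectors $\Pi z_i$, $i\in I_n$, span the range of $\Pi$. On this range, by (21), the eigenvalues of $M_t$ lie in $[\rho_k,\frac32]$ for some $\rho_k\asymp\nu_k/t_k$. We may take $\rho_k\le\frac12$. Thus

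$$\|\Pi e(t+1)\|\le(1-\rho_k)\|\Pi e(t)\|+o(\rho_k).$$

At least $2^{-N}t_k-1$ steps pass before the window for $n$ begins, and $\rho_kt_k\asymp\nu_k\to\infty$. Iterating the inequality gives $\Pi e=o(1)$ on that window. This completes the induction. There are at most $N$ classes, so (25) follows.

**Step 3: bounded coefficients.** Let $\gamma_i=\max\{g_i(w^*),0\}$, and define

$$\Phi(t)=\tfrac12\|e(t)\|^2+\sum_i\gamma_iv_i(t)\ge0.$$

By (25), an index with $\gamma_i>0$ belongs to $I$ for no regular sequence. Its coefficient is therefore bounded, and so is $\Phi$.

Fix a regular sequence, with limits $\hat v$ and $\hat w$ of $v(t_k)$ and $w(t_k)$. We have $\gamma_i=0$ on $I$, and $\gamma_i=g_i(w^*)$ off $I$ because $P\subseteq I$. Let $Q$ be the orthogonal projection onto the orthogonal complement of the span of $\{z_i:i\in I\}$. Define $\Phi_Q$ by replacing $e$ with $Qe$ in $\Phi$.

On $[t_k,2t_k]$, (25) gives $e=Qe+o(1)$, so $\Phi=\Phi_Q+o(1)$. Only the coefficients outside $I$ affect $Qe$. They are bounded on this window, and their steps are $O(1/t)$. For these indices, $z_i\cdot Qe+\gamma_i=g_i(w)+o(1)$. Hence (21) gives

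$$\Phi_Q(t+1)-\Phi_Q(t)=-\frac1t\Big(\sum_{i\notin I}\frac{v_i(t)\,g_i(w(t))^2}{h_i}+o(1)\Big). \tag{26}$$

It follows that, uniformly on the window,

$$\Phi(t)\le\Phi(t_k)+o(1),\qquad \|w(t)-w(t_k)\|=O\Big(\frac{t-t_k}{t_k}\Big)+o(1). \tag{27}$$

Call the sequence *stationary* if $\hat v_ig_i(\hat w)=0$ for all $i\notin I$. If it is not stationary, then by (21) and (27), one term of the sum in (26) stays bounded away from zero on $[t_k,(1+\eta)t_k]$ for some $\eta>0$. In that case

$$\limsup_k\,[\Phi(2t_k)-\Phi(t_k)]<0. \tag{28}$$

If it is stationary, put $J=\{i:\hat v_i>0\}$ and $\hat e=\hat w-w^*$. Then $\hat w$ lies in the span of $\{z_i:i\in J\}$, and $z_i\cdot\hat e=-\gamma_i$ for every $i\in J$. These conditions determine $\hat w$ from $J$. Moreover, $\hat w-\sum_{i\notin I}\hat v_iz_i$ lies in the span of $\{z_i:i\in I\}$, which is orthogonal to $\hat e$. Therefore

$$\lim_k\Phi(t_k)=\tfrac12\|\hat e\|^2-\hat w\cdot\hat e=\tfrac12\big(\|w^*\|^2-\|\hat w\|^2\big). \tag{29}$$

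Stationary sequences thus produce only finitely many limits of $w$ and of $\Phi$.

**Step 4: convergence.** Suppose that $\Phi$ does not converge. Choose a level $\ell$ strictly between its lower and upper limits, different from all the values (29).

For all large $t$, the inequality $\Phi(t)\le\ell$ implies $\Phi(2t)\le\ell$. Otherwise some regular sequence would satisfy $\Phi(t_k)\le\ell<\Phi(2t_k)$. By (27) we would have $\Phi(t_k)\to\ell$, so the sequence would not be stationary, contradicting (28).

There is therefore a time $t_0$ with $\Phi(2^nt_0)\le\ell$ for all $n$. Applying (27) to regular subsequences of these times gives $\limsup\Phi\le\ell$, a contradiction. Hence $\Phi$ converges.

By (28), every regular sequence is now stationary, so $w(t)$ has finitely many limit points. Its steps tend to zero by (27), and so it converges to some $\hat w$. The averages have the same limit, so $\hat w\in W$. Since $\Phi\ge0$, (29) gives $\|\hat w\|\le\|w^*\|$. Thus $\hat w=w^*$, and (22) gives the exponents. ∎

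## B Proof of Theorem 2

Sections A.1–A.4 show that $w(t)$ is bounded, that $v(t)/t\to u^*\neq0$, and that $m_i/t\to h_i$. Put $d_i^*=u_i^*/h_i$ and $D=\sum_id_i^*$, and define

$$\bar z=\frac1D\sum_id_i^*y_iz_i,\qquad\bar b=\frac1D\sum_id_i^*y_ib_i.$$

By (15), $\lambda(t)=-\bar z\cdot w(t)-\bar b+o(1)$. Let $\tilde z_i=z_i-y_i\bar z$ and $\tilde b_i=b_i-y_i\bar b$. Then $g_i=\tilde z_i\cdot w+\tilde b_i+o(1)$, and the sum constraint gives $w=\sum_iv_i\tilde z_i$. Also, by (13),

$$\sum_i\frac{v_i(t)}{th_i}\tilde z_i\tilde z_i^T\ \longrightarrow\ \sum_id_i^*z_iz_i^T-D\bar z\bar z^T\preceq\mathrm{Id}.$$

Lemma 2 therefore applies to $\tilde z_i$ and $\tilde b_i$. It shows that $(w(t),\lambda(t))$ converges to the lexicographic solution $(w^*,\lambda^*)$ among the pairs with $\lambda=-\bar z\cdot w-\bar b$. This restriction can be written as

$$\sum_iu_i^*y_i\,\theta_i(w,\lambda)=0. \tag{30}$$

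The lemma also gives the exponents, and (6) follows as before.

It remains to remove the restriction. Any pair whose list is lexicographically no larger than that of $(w^*,\lambda^*)$ has $\theta_i\le1$ for all $i$. The sum $\sum_iu_i^*h_i\theta_i=-b^Tu^*$ is the same for all pairs, and $\theta_i(w^*,\lambda^*)=1$ on the support of $u^*$. Hence the competing pair also has $\theta_i=1$ on this support. It then satisfies (30), because $y^Tu^*=0$. Thus the restricted and unrestricted problems have the same solution.

The proof of Corollary 1 is unchanged, since the bias disappears when the constraints are summed against $u^*$. ∎

## C Dependence on the Starting Point

We first show that every nonzero strict local minimum $u^\circ$ of $H$ on $\mathcal C$ can be approximated by limiting velocities of (2). Start from $Tu^\circ+\mathbf 1$, and label this iterate as time $T$. The relabeling does not change the limit of $v(t)/t$.

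The initial weight vector does not depend on $T$. For large $T$, the initial value of $F$ is negative, so the threshold $S_0$ of Section A.2 can be chosen independently of $T$. While $u(t)=v(t)/t$ remains in a fixed small ball around $u^\circ$, we have $S\asymp t\ge T$, and Lemma 1 bounds $w(t)$ independently of $T$. Thus (19) and (20) hold with constants independent of $T$.

Up to the first exit from the ball, the steps of $u(t)$ are therefore $O(1/T)$, and

$$\sum_iu_i(t)z_i=O(1/T),\qquad H(u(t))\le H(u^\circ)+O(1/T).$$

If exits occurred for arbitrarily large $T$, the exit points would accumulate at a point of $\mathcal C$ on the boundary of the ball with $H\le H(u^\circ)$. This contradicts strict local minimality. For large $T$, then, $u^*$ lies in the closed ball.

Now take the scalars $(z_1,z_2,z_3)=(1,1,-1)$ and $b_i=-1$, with the decomposition given by

$$B=\begin{pmatrix}1&9&1\\9&7&1\\1&1&3\end{pmatrix}.$$

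The cone $\mathcal C$ consists of the vectors $(p,q,p+q)$ with $p,q\ge0$, on which

$$H=3p^2+14pq+6q^2-2p-2q.$$

Both $(p,q)=(\frac13,0)$ and $(p,q)=(0,\frac16)$ are strict local minima. Since $u_3^*>0$, (6) gives $w^*=4(p+q)-1$ at the limiting velocity. Suitable starting points therefore yield limits arbitrarily close to $\frac13$ and to $-\frac13$.
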